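\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calI}{\mathcal I}
\newcommand{\calL}{\mathcal L}
\newcommand{\calX}{\mathcal X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bV}{\mathbf V}
\newcommand{\Wo}{W_{\mathrm{out}}}
\newcommand{\Einf}{\calE_{\inf}}
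\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\argmax}{argmax}

\title{\bfseries Global Convergence of SGD for Mean-Field\\ Multi-Head Self-Attention from Gaussian Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that stochastic gradient descent trains a layer of causal multi-head self-attention to global optimality in the mean-field scaling. The query, key, value and output matrices are all trained, from Gaussian initialization with arbitrary variances, on the unregularized cross-entropy loss. We assume neither boundedness nor convergence of the trajectory, and no landscape inequality. With $N$ heads and step sizes $\eta/(k+1)$, the risk converges with high probability to within $\exp(-c\log^2N)$ of its infimum over all distributions of heads. If that infimum is attained, the iterates converge to an exact global minimizer. The result covers almost every finite sample, and every distribution over a finite vocabulary when the embeddings are generic and the context length does not exceed their dimension. The proof uses an effect that the continuous-time limit does not have. Because a head is built from four matrices, a single gradient step turns Gaussian weights into heavy-tailed attention scores. A few heads become so saturated that their attention patterns freeze, and these heads keep the gradient from vanishing before the optimum is reached. We also obtain a polynomial iteration bound for a two-stage schedule, and a polynomial rate for the mean-field PDE started after one step or from a Gaussian with large query--key variance.
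\end{abstract}

\section{Introduction}

The output of a multi-head attention layer \cite{Vaswani} is a sum over heads. When the sum is normalized by their number, the heads play the role that neurons play in the mean-field theory of shallow networks \cite{ChizatBach,MMN,RVE}. Huan and Yuan \cite{HuanYuan} developed this description for causal self-attention with the cross-entropy loss. Assuming that the parameters stay in a compact set, they compared stochastic gradient descent (SGD) with a Wasserstein gradient flow on finite time intervals and proved that the flow approaches its stationary set. They stressed that a stationary measure need not be optimal, and obtained optimality only under further landscape hypotheses. Whether training reaches the optimal risk was left open.

The closest result is due to Petit, Poon and Peyr\'e \cite{PPP}, who extend the theorem of Chizat and Bach \cite{ChizatBach} to attention. They show that \emph{if} the mean-field flow converges in $W_2$, then its limit is a global minimizer. They also need regular-value or nondegeneracy hypotheses, and they merge the query and key matrices into one. Mean-field limits of deep Transformers are studied in \cite{Gao,HertyLiu}. For shallow networks, the convergence hypothesis can be avoided by adding Langevin noise and regularization \cite{MMN,ChizatLangevin}, or by fixing the output weights and taking linearly independent inputs \cite{CVB}. There are also convergence guarantees for attention in the kernel regime \cite{Deora,Arda}, where the heads remain close to their initial values. That argument is unavailable in the mean-field scaling, where the speed of a head does not decrease with the number of heads.

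We study the architecture and the algorithm of \cite{HuanYuan}, without the compactness assumption. Write $\calE_N$ for the risk of $N$ heads and $\Einf$ for the infimum of the risk over all distributions of heads. Our main result, Theorem~\ref{thm:main}, concerns SGD with step sizes $\eta/(k+1)$ from any nondegenerate centered Gaussian initialization of the usual form. For data in general position and large $N$, it states that with probability at least $1-1/N$,
\[
\lim_{k\to\infty}\calE_N(\omega^k)\le \Einf+\exp(-c\log^2N).
\]
If $\Einf$ is attained, the error term disappears and the weights converge. The admissible range of $\eta$ is explicit and does not depend on the variances or on $N$.

The argument has three parts. First, we study the initial SGD step (Theorem~\ref{thm:step}). Before this step, attention scores are quadratic in Gaussian variables, so a score gap of size $R$ has probability at most $Ce^{-cR}$. After the step the scores contain quartic terms, and this probability is at least $e^{-C\sqrt R}$. Among $N$ heads there are therefore some with gaps of order $\log^2N$. We show that the attention patterns produced in this way span all the logits that the model can express.

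Second, we show that these heads keep their patterns (Lemma~\ref{lem:persist}). Their query and key gradients carry the factor $e^{-c\log^2N}$, which beats every power of $N$. Their value and output matrices do move, but an approximate conservation law prevents them from degenerating. This bounds the gradient from below whatever the other heads do. Third, we control the stochastic errors for all times and conclude. No comparison with the PDE is used. The same reasoning does apply to the PDE for two classes of initial laws (Theorem~\ref{thm:pde}).

The results are asymptotic in $N$ for a fixed, finitely supported data distribution. We make no claim that the required number of heads is practical. Section~\ref{sec:discussion} lists what remains open.

\section{Notation and model}

\subsection{Basic notation}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\norm{\cdot}$ for the operator norm, and $s_{\min}$ for the smallest singular value. Positive constants $c,C$ may change from line to line. They may depend on the data distribution, the dimensions, the vocabulary projection, the initial variances and $\eta$. They never depend on $N$ or on time.

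\subsection{Single-head feature map}

A sample consists of tokens $x_1,\dots,x_L\in\R^d$ and labels $y_1,\dots,y_L$, which are probability vectors in $\R^{d_v}$, for instance one-hot vectors. The law of a sample has finite support. A \emph{prefix} is a tuple $p=(x_1,\dots,x_l)$ that begins a sample in the support, and its \emph{query} is $x_p=x_l$. For $u\in\R^d$, let $\pi(u)=\softmax\bigl((u\cdot x_s)_{s\le l}\bigr)$ and
\[
a_p(u)=\sum_{s\le l}\pi_s(u)x_s,\qquad
\Sigma_p(u)=\nabla a_p(u)=\sum_{s\le l}\pi_s(u)\,(x_s-a_p(u))(x_s-a_p(u))^\top .
\]
A head is $\omega=(Q,K,V,O)$, with $Q,K,V\in\R^{d\times d_k}$ and $O\in\R^{d_k\times d}$. Its score matrix and its logit feature are
\[
M=\frac{QK^\top}{\sqrt{d_k}},\qquad
\psi_p(\omega)=\Wo^\top O^\top V^\top a_p(M^\top x_p)\in\R^{d_v},
\]
where $\Wo\in\R^{d\times d_v}$ is fixed. This is row $l$ of the causally masked attention output in \cite{HuanYuan}.

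\subsection{Logits and cross-entropy risk}

Let $\ell(y,z)=\log\sum_ie^{z_i}-y\cdot z$. Averaging this loss over samples and over all $L$ positions gives
\[
\calL(z)=\sum_pw_p\,\ell(\bar y_p,z_p),\qquad z=(z_p)_p,
\]
where the weights $w_p>0$ sum to one and $\bar y_p$ is the conditional mean of the label given the prefix. The mean-field risk is $\calE(\rho)=\calL(\int\psi\dd\rho)$, for laws $\rho$ under which $\psi=(\psi_p)_p$ is integrable. The finite-head risk is $\calE_N=\calL(N^{-1}\sum_{j\le N}\psi(\omega_j))$.

Let $\calF$ be the linear span of all the $\psi(\omega)$, and let $\Pi$ be the orthogonal projection onto $\calF$. Since $\psi$ is linear in $O$, every element of $\calF$ is an average of features. Hence
\[
\Einf:=\inf_\rho\calE(\rho)=\inf_{z\in\calF}\calL(z).
\]
This infimum is attained if, for example, every next token has positive conditional probability after every prefix.

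\subsection{First variation and SGD}

The residual is $r=\nabla\calL(z)$, that is, $r_p=w_p(\softmax(z_p)-\bar y_p)$. The first variation of the risk is $\Phi_r(\omega)=\inner{r}{\psi(\omega)}$. Put
\[
G=\sum_pa_p(M^\top x_p)(\Wo r_p)^\top,\qquad
\Gamma=\sum_px_p\bigl(\Sigma_p(M^\top x_p)VO\Wo r_p\bigr)^\top,
\]
\[
Z=\begin{pmatrix}V\\O^\top\end{pmatrix}\in\R^{2d\times d_k},\qquad
S=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.
\]
Then $\Phi_r=\inner{G}{VO}$, and
\begin{equation}\label{eq:grad}
\nabla_Z\Phi_r=SZ,\qquad
\nabla_Q\Phi_r=\Gamma K/\sqrt{d_k},\qquad
\nabla_K\Phi_r=\Gamma^\top Q/\sqrt{d_k}.
\end{equation}
Since $\Phi_r=\Phi_{\Pi r}$, these gradients can be computed with $\Pi r$ in place of $r$.

At step $k$, SGD draws one independent sample. Its stochastic residual $\hat r^k$ equals $L^{-1}(\softmax(z_p)-y_l)$ at its prefix $p$ of length $l$, and vanishes at all other prefixes. The conditional mean of $\hat r^k$ is the current residual $r^k$. The update is
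\begin{equation}\label{eq:sgd}
\omega_j^{k+1}=\omega_j^k-\eta_k\nabla\Phi_{\hat r^k}(\omega_j^k),\qquad j=1,\dots,N.
\end{equation}
For both $r^k$ and $\hat r^k$ we have
\[
\norm{S}\le b:=2\norm{\Wo}\max|x_s|,
\]
where the maximum runs over all tokens in the data. The update in \cite{HuanYuan} is \eqref{eq:sgd} with $\eta_k=2\varepsilon\zeta(k\varepsilon)$. The schedule $\eta/(k+1)$ corresponds to $\zeta(t)=\eta/(2t+2\varepsilon)$, which satisfies the learning-rate assumption made there.

\section{Assumptions}

Let $\calX$ be the set of queries of prefixes of length at least two. Let $\calD$ be the set of differences $x_s-x_t$, $s\ne t$, between tokens of one sample. For a prefix $p$, let $D_p$ be the span of the differences of its tokens. The next two assumptions are in force from Section~\ref{sec:static} on.

\begin{assumption}[Data in general position]\label{ass:data}
We have $d\ge2$, $d_k\ge3$ and $L\ge3$, and the following hold.
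\begin{enumerate}
\item[(a)] $x\cdot x'\ne0$ for all $x,x'\in\calX$, and $\Delta\cdot\Delta'\neq0$ for all $\Delta,\Delta'\in\calD$. Distinct elements of $\calX$ are not parallel. The first three tokens of a sample are not collinear.
\item[(b)] If two distinct prefixes $p,p'$ of length at least two have the same query, then each has affinely independent tokens and $D_p\ne D_{p'}$.
\item[(c)] Every sample satisfies $\Wo(y_l-\mathbf 1/d_v)\neq0$ for $l=2,3$.
\end{enumerate}
\end{assumption}

For one-hot labels, (c) holds as soon as no column of $\Wo$ equals the average of its columns.

\begin{assumption}[Initialization and first step]\label{ass:init}
The entries of the initial heads are independent centered Gaussian variables, independent of the samples, with arbitrary fixed variances $\sigma_Q^2,\sigma_K^2,\sigma_V^2,\sigma_O^2>0$. The first step size is $\eta_0=\eta$, where $0<\eta\le1/(40b)$.
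\end{assumption}

\begin{proposition}[Generic tokens are in general position]\label{prop:generic}
Let $d\ge2$ and $L\ge3$. Conditions (a) and (b) hold in each of the following cases.
\begin{enumerate}
\item The support contains $n$ token sequences, which lie outside a Lebesgue null set of $\R^{n\times L\times d}$. Here $n$ and $L$ are arbitrary.
\item The word $w$ of a finite vocabulary is represented at position $s$ by $e_w+g_s$, we have $L\le d$, and the vectors $(e_w),(g_s)$ lie outside a Lebesgue null set. Here the vocabulary size and the law of the words are arbitrary.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases, each requirement in (a) is the nonvanishing of a polynomial that is not identically zero. In the first case, all queries are distinct almost everywhere, so (b) is vacuous. In the second case, for almost all embeddings, prefixes with the same query have the same length $l$ and the same last word. The vectors $x_s-x_l$, $s<l$, can be moved freely through $g_1,\dots,g_{l-1}$. Hence they are almost always independent, and $D_p$ is a generic subspace of dimension $l-1<d$. If $p$ and $p'$ have different words $w,w'$ at some position, then $D_p=D_{p'}$ forces $e_w-e_{w'}\in D_p$. This happens only on a null set.
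\end{proof}

\section{Static properties of the risk}\label{sec:static}

\subsection{Hard attention patterns}

Let $h_p(u)$ be the token of $p$ that maximizes $u\cdot x_s$, when it is unique. For a score matrix $M$, let $\gap(M)$ be the minimum, over prefixes of length at least two, of the difference between the two largest scores $x_p^\top Mx_s$. If $\gap(M)>0$, the \emph{pattern} of $M$ is $h=(h_p(M^\top x_p))_p$. Write $h_p$ for its entries, and put
\[
G_h(r)=\sum_ph_p(\Wo r_p)^\top.
\]
Every losing token has attention weight at most $e^{-\gap(M)}$. Therefore
\begin{equation}\label{eq:sat}
|G-G_h(r)|\le Ce^{-\gap(M)}|r|,\qquad
|\nabla_{(Q,K)}\Phi_r(\omega)|\le Ce^{-\gap(M)}|\omega|^3|r|.
\end{equation}

\begin{definition}[Complete family]
A finite family $\calH$ of patterns is \emph{complete} if $G_h(r)=0$ for all $h\in\calH$ implies $\Pi r=0$.
\end{definition}

By equivalence of norms on $\calF$, a complete family satisfies
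\begin{equation}\label{eq:complete}
\max_{h\in\calH}|G_h(\Pi r)|\ge c|\Pi r|.
\end{equation}

For $x\in\calX$, let $P_x$ be the set of prefixes of length at least two with query $x$.

\begin{lemma}[Independence of hard attention features]\label{lem:indep}
If $\nu\in\R^{P_x}$ and $u\mapsto\sum_{p\in P_x}\nu_ph_p(u)$ is almost everywhere constant, then $\nu=0$.
\end{lemma}

\begin{remark}[Relation to memorization]
Spanning properties of attention features underlie the memorization theorems in \cite{Mahdavi,Dana}, and \cite{Mahdavi} uses saturation to treat examples separately. The lemma is also related to the fact that a maximum of affinely independent linear forms is not a combination of maxima with fewer terms \cite{Hertrich}. In memorization the weights may be chosen freely. Here they will have to be produced by SGD.
\end{remark}

\begin{proof}
If $P_x=\{p\}$, it suffices to note that $h_p(u)\ne h_p(-u)$ for almost all $u$. Otherwise Assumption~\ref{ass:data}(b) applies to every $p\in P_x$, and we take Fourier transforms of tempered distributions.

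The function $h_p$ is invariant under translations in $D_p^\perp$, so its transform is supported in $D_p$. Write $\xi\in D_p$ uniquely as $\sum_{s\le l}\xi_sx_s$ with $\sum_s\xi_s=0$. The region where token $s$ wins is the orthant in the coordinates $\tau_t=u\cdot(x_s-x_t)$, $t\neq s$, and $u\cdot\xi=-\sum_{t\ne s}\tau_t\xi_t$. The changes of coordinates between different $s$ have determinant $\pm1$. Thus, where all $\xi_t\neq0$, the transform of $h_p$ has a density on $D_p$ equal to a nonzero constant times
\[
\sum_sx_s\prod_{t\ne s}\frac1{\xi_t}=\frac{\xi}{\xi_1\cdots\xi_l}\neq0.
\]
Its support is therefore all of $D_p$.

If $\nu\neq0$, choose $p$ with $\nu_p\ne0$ and $\dim D_p$ maximal. A generic point of $D_p$ is nonzero and lies in no other $D_{p'}$ with $\nu_{p'}\neq0$. That point belongs to the support of the transform of the sum. But the transform of a constant is supported at the origin.
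\end{proof}

\subsection{Gradient domination in logit space}

The following lemma concerns only the convex function $\calL$. Its proof uses the splitting into separable and nonseparable parts that is familiar from logistic regression \cite{JiTelgarsky}.

\begin{lemma}[Small residual implies small excess risk]\label{lem:dom}
For $z\in\calF$, put $r=\nabla\calL(z)$ and $e=\calL(z)-\Einf$. Then $|\Pi r|\ge c\min(e,1)$. If $\Einf$ is attained, then $|\Pi r|^2\ge c\min(e,1)$.
\end{lemma}

\begin{proof}
Among the $u\in\calF$ such that $\supp\bar y_p\subset\argmax u_p$ for every $p$, choose one that minimizes the total size of the sets $T_p=\argmax u_p$. Define $\calL_T$ as $\calL$, with the sum inside each logarithm restricted to $T_p$. Then $\calL_T\le\calL$, and $\calL(z+tu)\to\calL_T(z)$ as $t\to\infty$. So $\calL_T$ also has infimum $\Einf$ on $\calF$.

Suppose that $\calL_T$ does not grow linearly in a direction $v\in\calF$. Then $v_p$ attains its maximum over $T_p$ at every point of $\supp\bar y_p$. For small $t>0$, the vector $u+tv$ is then a competitor to $u$, and minimality forces $v_p$ to be constant on each $T_p$. The function $\calL_T$ is invariant in such directions. Modulo these directions it is coercive on $\calF$, with positive definite Hessian. Consequently
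\[
\calL_T(z)-\Einf\le C|\Pi\nabla\calL_T(z)|^2
\]
whenever $|\Pi\nabla\calL_T(z)|$ is sufficiently small.

Let $\mu$ be the sum over $p$ of the mass of $\softmax(z_p)$ outside $T_p$. Then $c\mu\le-\inner{r}{u}\le C|\Pi r|$. When $\mu\le1/2$, the functions $\calL$ and $\calL_T$ differ at $z$ by at most $C\mu$, and so do their gradients. Hence $e\le C|\Pi r|$ when $|\Pi r|$ is small, which proves the first claim. If a minimizer exists, then $\mu=0$ there. So every $T_p$ is the whole vocabulary and $\calL=\calL_T$, which proves the second claim.
\end{proof}

\section{Saturation after one gradient step}

\begin{definition}[Saturated group]
An \emph{$(h,R,\beta)$-group} is a list of $2d$ heads with the following two properties. Each score matrix has pattern $h$ and gap at least $R$. The matrix $\bZ\in\R^{2d\times2d}$ whose columns are the second columns of their matrices $Z$ satisfies $s_{\min}(\bZ)\ge\beta$.
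\end{definition}

\begin{theorem}[One step creates a complete family of saturated groups]\label{thm:step}
Fix a sample in the support, and let $\bar r$ be its stochastic residual at zero logits. There is a complete family $\calH$ of patterns of matrices of rank at most three with the following property. For every sufficiently large $\lambda$, there are balls $B_{h,m}$ in the parameter space of one head, indexed by $h\in\calH$ and $1\le m\le2d$, such that:
\begin{enumerate}
\item each ball has radius $\lambda^{-2}$ and a center of norm at most $C\lambda$;
\item if $|\hat r-\bar r|\le\lambda^{-1}$ and one head is taken from each of $B_{h,1},\dots,B_{h,2d}$, then the map $\omega\mapsto\omega-\eta\nabla\Phi_{\hat r}(\omega)$ sends these heads to an $(h,c\lambda^4,1/4)$-group.
\end{enumerate}
In particular, each ball has probability at least $e^{-C\lambda^2}$ under the initial law.
\end{theorem}

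\begin{remark}[Comparison with other effects of finite steps]
Saturation caused by the growth of weights during training was observed in \cite{Merrill}. Heavy tails of SGD iterates are known to build up in the long run from multiplicative noise \cite{Gurbuz}. One large gradient step is known to change the features of a wide network macroscopically \cite{Ba}. In the theorem above there is one step, it may be arbitrarily small, and only a vanishing fraction of the heads is concerned.
\end{remark}

\begin{proof}
\emph{Step 1: a nondegenerate score gradient.}
For $q_0,u_0,v,o\in\R^d$, let $\Gamma_0$ be the value of $\Gamma$ when $QK^\top=q_0u_0^\top$, $VO=vo^\top$ and the residual is $\bar r$. We claim that these vectors can be chosen so that
\begin{equation}\label{eq:nondeg}
\Gamma_0^\top x\notin\R\Delta
\quad\text{and}\quad
\Gamma_0\Delta\notin\R x
\qquad\text{for all }x\in\calX,\ \Delta\in\calD.
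\end{equation}
Each of these finitely many conditions says that an analytic map of $(q_0,u_0,v,o)$ does not vanish. It is therefore enough to satisfy them one at a time.

Let $p$ be the prefix of length $l\in\{2,3\}$ of the fixed sample. Take $q_0$ orthogonal to $x_l$ and to no other element of $\calX$. Take $u_0$ orthogonal to no element of $\calD$. As $q_0$ is scaled to infinity, attention stays uniform on $p$ and saturates on the other prefixes of the sample. Hence
\[
\Gamma_0\longrightarrow(o\cdot\Wo\bar r_p)\;x_l\,(\Sigma_p(0)v)^\top .
\]
By Assumption~\ref{ass:data}(c), we can choose $o$ so that the scalar factor is nonzero. For the first condition take $l=3$. Then $x\cdot x_3\neq0$ and $\Sigma_p(0)$ has rank two, so a suitable $v$ exists. For the second, take $l\in\{2,3\}$ with $x_l$ not parallel to $x$. Since $\Delta\cdot(x_2-x_1)\neq0$, we have $\Sigma_p(0)\Delta\ne0$, and again a suitable $v$ exists. This proves the claim, and we fix such a choice.

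\emph{Step 2: the balls.}
Fix $x\in\calX$. By \eqref{eq:nondeg}, there is $q\perp x$ such that $q\cdot x'\ne0$ for all $x'\in\calX\setminus\{x\}$ and $q\cdot\Gamma_0\Delta\ne0$ for all $\Delta\in\calD$. The hyperplanes $\Delta^\perp$, $\Delta\in\calD$, and $(\Gamma_0^\top x)^\perp$ divide $\R^d$ into finitely many open chambers. Choose one vector $u$ in each chamber, and put $\sigma=-\operatorname{sign}(x\cdot\Gamma_0u)$.

Let $B$ be a large constant, and let $\mathbf e_1,\dots,\mathbf e_{2d}$ be the standard basis of $\R^{2d}$. To $(x,u,m)$ we associate the ball of radius $\lambda^{-2}$ whose center has the columns
\[
Q=(\lambda B^2q,\ 0,\ q_0),\qquad
K=(0,\ \lambda Bu,\ u_0),\qquad
Z=\Bigl(\lambda\tbinom{\sigma v}{o},\ \mathbf e_m,\ 0\Bigr),
\]
followed by zero columns if $d_k>3$. At the center, $QK^\top=q_0u_0^\top$ and $VO=\sigma\lambda^2vo^\top$. Uniformly on the ball and for $|\hat r-\bar r|\le\lambda^{-1}$, it follows that
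\[
QK^\top=q_0u_0^\top+O(\lambda^{-1}),\qquad
\Gamma=\sigma\lambda^2\bigl(\Gamma_0+O(\lambda^{-1})\bigr),\qquad
S=S_0+O(\lambda^{-1}),
\]
where $S_0$ does not depend on $m$ and $\norm{S_0}\le b$. After the step, $\bZ=I-\eta S_0+O(\lambda^{-1})$. Thus $s_{\min}(\bZ)\ge1/4$ for large $\lambda$.

Put $\eta'=\eta/\sqrt{d_k}$. By \eqref{eq:grad}, the updated matrices satisfy
\[
Q_+K_+^\top=QK^\top-\eta'\bigl(QQ^\top\Gamma+\Gamma KK^\top\bigr)+\eta'^2\,\Gamma KQ^\top\Gamma .
\]
Therefore $\lambda^{-4}Q_+K_+^\top$ converges uniformly, as $\lambda\to\infty$, to the matrix
\[
M_{x,u}=-\sigma\eta'\bigl(B^4qq^\top\Gamma_0+B^2\Gamma_0uu^\top\bigr)+\eta'^2\,\Gamma_0u_0q_0^\top\Gamma_0,
\]
which has rank at most three. For a query $x'\ne x$, the term of order $B^4$ separates all tokens of a prefix, by the choice of $q$. For the query $x$ that term vanishes, and the term of order $B^2$ separates them. So for $B$ large enough, $\gap(M_{x,u})>0$, and the pattern on prefixes of length at least two is
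\begin{equation}\label{eq:pattern}
h_p=\begin{cases}
h_p(u),&x_p=x,\\
h_p\bigl(-\sigma(q\cdot x_p)\Gamma_0^\top q\bigr),&x_p\neq x.
\end{cases}
\end{equation}
With $B$ fixed and $\lambda$ large, the updated heads have this pattern and gap at least $c\lambda^4$. Let $\calH$ be the family of all these patterns. For each of them, keep the balls of one pair $(x,u)$ that produces it.

\emph{Step 3: completeness.}
Suppose that $G_h(r)=0$ for all $h\in\calH$. Fix $x\in\calX$ and put
\[
F(u)=\sum_{p\in P_x}h_p(u)(\Wo r_p)^\top.
\]
The second line of \eqref{eq:pattern} depends on $u$ only through $\sigma$. Hence $F$ is almost everywhere constant on each side of $(\Gamma_0^\top x)^\perp$. By \eqref{eq:nondeg}, this hyperplane is none of the $\Delta^\perp$, and $F$ is locally constant off the latter. So the two constants agree. Lemma~\ref{lem:indep}, applied to each column of $F$, gives $\Wo r_p=0$ for $p\in P_x$.

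Only prefixes of length one now contribute to $G$. On these, $a_p=h_p=x_1$ for every score matrix. Thus $G=G_h(r)=0$ for every head, so $\Phi_r\equiv0$ and $\Pi r=0$.
\end{proof}

\section{Long-time behavior of SGD}

\subsection{Global convergence}

\begin{theorem}[Global convergence of SGD]\label{thm:main}
Under Assumptions~\ref{ass:data} and \ref{ass:init}, there are $\gamma>0$ and $N_0$ such that the following holds for $N\ge N_0$, with $\epsilon_N=\exp(-\gamma\log^2N)$. Each statement has probability at least $1-1/N$.
\begin{enumerate}
\item If $\eta_k=\eta/(k+1)$, then $\calE_N(\omega^k)$ converges, and
\[
\lim_{k\to\infty}\calE_N(\omega^k)\le\Einf+\epsilon_N .
\]
\item If $\eta_k=\eta/(k+1)$ and $\Einf$ is attained, then $\omega^k$ converges to a point $\omega^\infty$ with $\calE_N(\omega^\infty)=\Einf$.
\item If $\eta_0=\eta$ and $\eta_k=\epsilon_N^{101}$ for $k\ge1$, then $\calE_N(\omega^k)\le\Einf+\epsilon_N$ at $k=1+\lceil\epsilon_N^{-110}\rceil$.
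\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with propagation of chaos]
By the third statement, accuracy $\epsilon$ requires only $\exp(C\sqrt{\log(1/\epsilon)})$ heads and polynomially many steps in $1/\epsilon$. We have not optimized the exponents. A proof through the finite-time estimate of \cite{HuanYuan} would need a bound on the parameters and a rate for the PDE, and it would pay a Gronwall factor in the training time.
\end{remark}

In the proof, $N$ is large and $\Lambda=1/\epsilon_N$. We repeatedly use that $N$ and $\exp(C\log^{3/2}N)$ are both $\Lambda^{o(1)}$. We condition on the first sample and let $\calH$ be its family from Theorem~\ref{thm:step}. There are finitely many possible samples, so the constants can be chosen uniformly. Put
\[
e_k=\calE_N(\omega^k)-\Einf,\qquad
\calI_k=\frac1N\sum_{j=1}^N|\nabla\Phi_{r^k}(\omega_j^k)|^2 .
\]
Call an iterate \emph{prepared} if all its heads have norm at most $\Lambda$ and it contains an $(h,40\log\Lambda,\Lambda^{-1})$-group for every $h\in\calH$.

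\subsection{The initial phase}

The early steps may be unstable for the largest heads and need not decrease the risk. We pass through them using only pathwise bounds.

\begin{lemma}[Preparation]\label{lem:prep}
If $\gamma$ is small enough, then with probability $1-o(1/N)$ over the initialization, $\omega^1$ is prepared. On the same event, if $\eta_k=\eta/(k+1)$, then for every choice of the later samples the iterate of index $\lceil\Lambda^9\rceil$ is prepared, and
\begin{equation}\label{eq:apriori}
\max_j|\omega_j^k|\le D\,(k+1)^{1/40}\quad\text{for all }k,\qquad D=\exp(C\log^{3/2}N).
\end{equation}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:step} with $\lambda=c_1\sqrt{\log N}$, where $c_1$ is so small that each ball has probability at least $N^{-1/2}$. All the balls contain an initial head, except with probability $Ce^{-\sqrt N}$. All initial heads have norm at most $C\sqrt{\log N}$, except with probability $N^{-2}$. The initial logits $z^0$ are an average of independent vectors, which are centered by the symmetry of $O$. Their fourth moments give $|z^0|\le N^{-1/8}$, except with probability $CN^{-3/2}$.

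On these events $|\hat r^0-\bar r|\le\lambda^{-1}$. So $\omega^1$ contains an $(h,c\log^2N,1/4)$-group for every $h\in\calH$, and all its heads have norm at most $C\log^{3/2}N$. Choose $\gamma$ so that these gaps are at least $41\log\Lambda$. Then $\omega^1$ is prepared.

Now let $\eta_k=\eta/(k+1)$. Since $\eta_k\norm{S}\le1/(40(k+1))$, every head satisfies
\[
|Z^k|^2\le C(k+1)^{1/20}\log N.
\]
To bound $\theta=(Q,K)$, note that $|\Sigma_p(u)u|\le C$ for all $u$. Indeed, with $t_s=\max_iu\cdot x_i-u\cdot x_s$, we have $\Sigma_p(u)u=-\sum_s\pi_st_s(x_s-a_p(u))$ and $\pi_s\le e^{-t_s}$. Thus $|\inner{\Gamma}{M}|\le C|Z|^2$. Also $|\Gamma|\le C|Z|^2$, and $\inner{\nabla_\theta\Phi}{\theta}=2\inner{\Gamma}{M}$. Hence
\[
|\theta^{k+1}|^2\le\bigl(1+C\eta_k^2|Z^k|^4\bigr)|\theta^k|^2+C\eta_k|Z^k|^2 .
\]
Using $\log(1+t)\le Ct^{3/4}$, we find
\[
\sum_k\log\bigl(1+C\eta_k^2|Z^k|^4\bigr)\le C\log^{3/2}N\sum_k(k+1)^{-57/40}\le C\log^{3/2}N.
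\]
Moreover $\sum_{i<k}\eta_i|Z^i|^2\le C(k+1)^{1/20}\log N$. This proves \eqref{eq:apriori}.

Up to step $k_0=\lceil\Lambda^9\rceil$, all norms are therefore at most $\Lambda$, and the step sizes sum to at most $C\log\Lambda$. By \eqref{eq:sat}, as long as a head has gap at least $40\log\Lambda$, step $k$ changes its scores by at most $C\eta_k\Lambda^{-36}$. So the heads of the groups keep their patterns, with gaps at least $40\log\Lambda$, up to step $k_0$. Let $S_h^k$ be the matrix $S$ formed from $G_h(\hat r^k)$. For each group,
\[
\bZ^{k+1}=(I-\eta_kS_h^k)\bZ^k+O(\eta_k\Lambda^{-39}),\qquad\norm{S_h^k}\le b.
\]
It follows that
\[
s_{\min}(\bZ^{k_0})\ge\frac14\prod_{1\le k<k_0}(1-b\eta_k)-\Lambda^{-38}\ge ck_0^{-1/20}-\Lambda^{-38}\ge\Lambda^{-1}.\qedhere
\]
\end{proof}

\subsection{Stochastic errors}

An \emph{observable} is one of the following $O(N^2)$ functions of all the heads: the risk $\calE_N$, a coordinate, or a product of two coordinates. Its derivative along the gradient flow is
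\[
\dot f=-\sum_j\inner{\nabla_{\omega_j}f}{\nabla\Phi_r(\omega_j)},
\]
where $r$ is the residual of the configuration. Define
\[
\Err(k,m)=\max_f\Bigl|f(\omega^m)-f(\omega^k)-\sum_{k\le i<m}\eta_i\dot f(\omega^i)\Bigr| .
\]
For $f=\calE_N$ we have $\dot f(\omega^i)=-\calI_i$. Hence
\begin{equation}\label{eq:descent}
e_m+\sum_{k\le i<m}\eta_i\calI_i\le e_k+\Err(k,m).
\end{equation}

\begin{lemma}[Error estimate]\label{lem:noise}
Let $\tau\ge k$ be a stopping time, possibly infinite, and let $\varrho_i\ge1$ be deterministic. Suppose that for $k\le i<\tau$, all heads of $\omega^i$ and $\omega^{i+1}$ have norm at most $\varrho_i$. Put $v=\sum_{i\ge k}\eta_i^2\varrho_i^{12}$. If $\delta\ge Cv$, then
\[
\mathbb P\Bigl(\sup_{k\le m\le\tau}\Err(k,m)>\delta\Bigr)\le CN^2e^{-c\delta^2/v}.
\]
\end{lemma}

\begin{proof}
On the ball of radius $\varrho\ge1$ we have $|\nabla\psi|\le C\varrho^3$ and $|\nabla^2\psi|\le C\varrho^4$. The first two derivatives of $\calL$ are bounded. By Taylor's formula, $f(\omega^{i+1})-f(\omega^i)-\eta_i\dot f(\omega^i)$ is the sum of a martingale difference bounded by $C\eta_i\varrho_i^6$ and a remainder bounded by $C\eta_i^2\varrho_i^{12}$. Apply the maximal Azuma--Hoeffding inequality to the stopped martingale, and take a union bound over $f$.
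\end{proof}

\subsection{Persistence of the saturated groups}

\begin{lemma}[Lower bound on the dissipation]\label{lem:persist}
Suppose that $\omega^{k_0}$ is prepared, and put $\calA_m=\sum_{k_0\le i<m}\eta_i\sqrt{\calI_i}$. Let $m\ge k_0$ be such that $\calA_m\le\Lambda^6$ and $\Err(k_0,i)\le\Lambda^{-3}$ for $k_0\le i\le m$. Then all heads of $\omega^m$ have norm at most $\Lambda^7$, and
\begin{equation}\label{eq:coercive}
\calI_m\ge\Lambda^{-3}|\Pi r^m|^2 .
\end{equation}
\end{lemma}

\begin{remark}[Relation to conservation laws]
Gradient flow conserves $V^\top V-OO^\top$ \cite{DuHuLee}, and this imbalance yields convergence rates for linear networks \cite{Min}. For a single head of dimension $d_k<d$, it does not control all directions in token space. Heads with a common frozen pattern obey almost the same linear equation, however. The law then also holds approximately \emph{between} heads, and a group behaves like one head of full rank.
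\end{remark}

\begin{proof}
Since $|\nabla\Phi_{r^i}(\omega_j^i)|\le\sqrt{N\calI_i}$, all norms up to step $m$ are at most $\Lambda+\sqrt N\Lambda^6+C\Lambda^{-3}\le\Lambda^7$.

We prove by induction on $m$ that \eqref{eq:coercive} holds and that the heads of the groups keep their patterns with gaps at least $39\log\Lambda$. Assume both statements for $k_0\le i<m$. Then
\begin{equation}\label{eq:budget}
\sum_{k_0\le i<m}\eta_i|\Pi r^i|\le\Lambda^{3/2}\calA_m\le\Lambda^8.
\end{equation}
We compute all gradients with $\Pi r^i$ in place of $r^i$. By \eqref{eq:sat} and \eqref{eq:budget}, the pair $(Q,K)$ of a head in a group moves by at most
\[
C\Lambda^{-39+21+8}+C\Lambda^{-3}\le C\Lambda^{-3}
\]
between steps $k_0$ and $m$. Its norm at step $k_0$ is at most $\Lambda$, so its scores change by at most $C\Lambda^{-2}$. This proves the statement about gaps at step $m$.

Fix the group with pattern $h$. Let $\chi_1,\dots,\chi_{2d}$ be the columns of $\bZ$, and let $S_j$ and $G_j$ be the matrices $S$ and $G$ of its heads. Put $J=\operatorname{diag}(I_d,-I_d)$. Each entry $\chi_j^\top J\chi_{j'}$ of $\bZ^\top J\bZ$ is a signed sum of $2d$ observables. Its derivative along the gradient flow is
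\[
-\chi_j^\top(S_jJ+JS_{j'})\chi_{j'}.
\]
The matrix $S_h$ formed from $G_h(\Pi r^i)$ satisfies $S_hJ+JS_h=0$. By \eqref{eq:sat}, $\norm{S_j-S_h}\le C\Lambda^{-39}|\Pi r^i|$. So between steps $k_0$ and $m$, the matrix $\bZ^\top J\bZ$ changes by at most
\[
C\Lambda^{14-39+8}+C\Lambda^{-3}\le C\Lambda^{-3}.
\]

Let $A=(\bZ^{k_0})^{-1}\binom{I_d}{0}$, so that $\norm A\le\Lambda$. The matrix $A^\top\bZ^\top J\bZ A$ equals $I_d$ at step $k_0$, and hence equals $I_d+O(\Lambda^{-1})$ at step $m$. Let $\bV\in\R^{d\times2d}$ be the upper half of $\bZ^m$. Dropping the negative part of $J$ gives $(\bV A)^\top(\bV A)\succeq\frac12I_d$. Since $\bV A$ is square, we deduce that
\begin{equation}\label{eq:frame}
|\bV^\top g|\ge\frac{|g|}{2\norm A}\qquad\text{for all }g\in\R^d.
\end{equation}

Let $v_j$ be column $j$ of $\bV$. The gradient of $\Phi_{r^m}$ with respect to the second row of $O$ in head $j$ is $v_j^\top G_j$. Keeping only these terms of $\calI_m$, and using \eqref{eq:sat} and \eqref{eq:frame}, we get
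\[
\sqrt{N\calI_m}\ge|\bV^\top G_h(\Pi r^m)|-C\Lambda^{7-39}|\Pi r^m|
\ge\frac{|G_h(\Pi r^m)|}{2\Lambda}-C\Lambda^{-32}|\Pi r^m|.
\]
Choose $h$ as in \eqref{eq:complete}. Since $N=\Lambda^{o(1)}$, this gives \eqref{eq:coercive}.
\end{proof}

\subsection{Proof of global convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on an initialization in the event of Lemma~\ref{lem:prep}.

\emph{Statement 1.}
Let $k_0=\lceil\Lambda^9\rceil$. For each $k\ge k_0$, apply Lemma~\ref{lem:noise} with $\tau=\infty$, $\varrho_i=D(i+2)^{1/40}$ and $\delta=k^{-1/3}$. Here $v\le CD^{12}k^{-7/10}$, so the failure probability is at most $CN^2\exp(-k^{1/40})$. Summing over $k$ shows that, with probability $1-o(1/N)$,
\begin{equation}\label{eq:errors}
\Err(k,m)\le k^{-1/3}\le\Lambda^{-3}\qquad\text{for all }m\ge k\ge k_0.
\end{equation}

Let $k_1$ be the first index with $\sum_{k_0\le i<k_1}\eta_i\ge\Lambda^9$. A prepared iterate has risk at most $C\Lambda^2$. So \eqref{eq:descent} and the Cauchy--Schwarz inequality give
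\begin{equation}\label{eq:length}
\sum_{k_0\le i<k_1}\eta_i\calI_i\le C\Lambda^2,\qquad\calA_{k_1}\le C\Lambda^{11/2}.
\end{equation}
Lemma~\ref{lem:persist} therefore applies up to step $k_1$. Some $i\in[k_0,k_1)$ then satisfies $|\Pi r^i|^2\le C\Lambda^{3+2-9}$, and Lemma~\ref{lem:dom} gives $e_i\le C\Lambda^{-2}$. By \eqref{eq:descent},
\begin{equation}\label{eq:small}
e_m\le C\Lambda^{-2}+\Lambda^{-3}\le\Lambda^{-1}\qquad\text{for }m\ge k_1.
\end{equation}
Finally, $e_m\le e_k+k^{-1/3}$ for all $m\ge k\ge k_0$. Hence $\limsup e_k\le\liminf e_k$, and the limit exists.

\emph{Statement 2.}
We stay on the event \eqref{eq:errors}. Choose $k_1<k_2<\cdots$ so that the step sizes in each block $[k_n,k_{n+1})$ have sum in $[\Lambda^5,2\Lambda^5]$. Then $k_{n+1}\ge64k_n$, so $\delta_n:=k_n^{-1/3}\le4^{1-n}\Lambda^{-3}$. We show by induction that
\[
e_{k_n}\le4^{1-n}\Lambda^{-1}.
\]
For $n=1$ this is \eqref{eq:small}. Suppose that it holds up to $n$. For $n'\le n$, \eqref{eq:descent} bounds the sum of $\eta_i\calI_i$ over block $n'$ by $2\cdot4^{1-n'}\Lambda^{-1}$. That block thus adds at most $2^{2-n'}\Lambda^2$ to $\calA$. With \eqref{eq:length}, this gives $\calA_{k_{n+1}}\le\Lambda^6$, so Lemma~\ref{lem:persist} applies throughout block $n$. For $i$ in that block we have $e_i\le1$, and the second part of Lemma~\ref{lem:dom} gives
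\[
\calI_i\ge\Lambda^{-4}e_i\ge\Lambda^{-4}(e_{k_{n+1}}-\delta_n)_+ .
\]
Summing over the block yields $\Lambda(e_{k_{n+1}}-\delta_n)\le2\cdot4^{1-n}\Lambda^{-1}$. Hence $e_{k_{n+1}}\le4^{-n}\Lambda^{-1}$, which closes the induction.

We conclude that $e_k\to0$ and $\sum_i\eta_i\sqrt{\calI_i}<\infty$. Together with \eqref{eq:errors} for the coordinates, this shows that $(\omega^k)$ is a Cauchy sequence. Its limit has risk $\Einf$.

\emph{Statement 3.}
Now let $k_0=1$ and $k_1=1+\lceil\Lambda^{110}\rceil$, and set $\eta_i=0$ for $i\ge k_1$. Let $\tau$ be the minimum of $k_1$ and the first index at which some head has norm larger than $\Lambda^7$. Each step before $\tau$ moves a head by at most $C\Lambda^{21-101}$. So Lemma~\ref{lem:noise} applies with $\varrho_i=2\Lambda^7$, $\delta=\Lambda^{-3}/2$ and $v\le C\Lambda^{110-202+84}=C\Lambda^{-8}$. With probability $1-o(1/N)$, we obtain $\Err(k,m)\le\Lambda^{-3}$ for all $1\le k\le m\le\tau$.

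The bounds \eqref{eq:length} then hold with $\tau$ in place of $k_1$. By Lemma~\ref{lem:persist}, all heads of $\omega^\tau$ have norm at most $\Lambda^7$, so $\tau=k_1$. The argument for \eqref{eq:small} now gives $e_{k_1}\le\Lambda^{-1}$.
\end{proof}

\section{Long-time behavior of the limiting PDE}

After the learning-rate profile is absorbed into time, the equation of \cite{HuanYuan} is
\begin{equation}\label{eq:pde}
\partial_t\rho_t=\nabla\cdot\bigl(\rho_t\nabla\Phi_{r(t)}\bigr),\qquad r(t)=\nabla\calL\Bigl(\int\psi\dd\rho_t\Bigr).
\end{equation}
By a solution we mean the law of a characteristic $\dot\omega_t=-\nabla\Phi_{r(t)}(\omega_t)$ with $\omega_0\sim\rho_0$. The estimates in Lemma~\ref{lem:prep} give $|Z_t|\le e^{bt}|Z_0|$ and $\frac{\mathrm d}{\mathrm dt}|\theta_t|^2\le C|Z_t|^2$. So if $\rho_0$ has all moments, they remain bounded on finite time intervals. A solution then exists by Schauder's theorem, applied to the finite-dimensional curve $r(\cdot)$. By dominated convergence, every solution satisfies the dissipation identity
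\[
\frac{\mathrm d}{\mathrm dt}\calE(\rho_t)=-\E|\dot\omega_t|^2.
\]
We do not need uniqueness.

\begin{theorem}[Global convergence of the PDE]\label{thm:pde}
There is $\sigma_0$, depending only on the data and the architecture, with the following property. Let $\rho_0$ be one of these laws:
\begin{enumerate}
\item the image of the Gaussian law of Assumption~\ref{ass:init} under the first SGD step with infinitely many heads, $\omega\mapsto\omega-\eta\nabla\Phi_{\bar r}(\omega)$;
\item that Gaussian law itself, provided $\sigma_Q,\sigma_K\ge\sigma_0$.
\end{enumerate}
Then every solution of \eqref{eq:pde} satisfies $\calE(\rho_t)-\Einf\le Ct^{-1/4}$.
\end{theorem}

\begin{remark}[Comparison with conditional optimality]
The theorems in \cite{ChizatBach,PPP} require a limit in $W_2$. Since $\psi$ has at most quadratic growth, $\calE$ is continuous in $W_2$. When $\Einf$ is not attained, the solutions above therefore have no such limit, although their risk tends to the optimum.
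\end{remark}

\begin{proof}
We first find a complete family $\calH$ and, for large $R$, sets $U_{h,m}$ with three properties. They have $\rho_0$-measure at least $ce^{-R/20}$. Their heads have norm at most $CR$. Any choice of one head from each of $U_{h,1},\dots,U_{h,2d}$ is an $(h,R,1/4)$-group.

In the first case, take the images of the balls of Theorem~\ref{thm:step} with $\lambda=CR^{1/4}$. Their measures are at least $e^{-C\sqrt R}$. In the second case, fix one family $\calH$ from that theorem, say for $\eta=1/(40b)$. Since $d_k\ge3$, each $h\in\calH$ is the pattern of a pair $(Q_h,K_h)$ with gap $2$. Take the ball of small fixed radius around the head with $(Q,K)=\sqrt R\,(Q_h,K_h)$ and $Z=(0,\mathbf e_m,0,\dots)$. Its measure is at least $c\exp(-C_0R/\sigma_0^2)$, where $C_0$ does not depend on the variances. It suffices to take $\sigma_0^2=20C_0$.

Fix a large $T$ and put $R=10\log T$. The dissipation identity gives $\E\int_0^T|\dot\omega_t|^2\dd t\le\calE(\rho_0)$. So each $U_{h,m}$ contains the starting point of a characteristic with
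\begin{equation}\label{eq:selected}
\int_0^T|\dot\omega_t|^2\dd t\le C\sqrt T .
\end{equation}
Select one from each set. These characteristics have norm at most $CR+CT^{3/4}\le T$ on $[0,T]$. While their gaps exceed $9\log T$, \eqref{eq:sat} shows that their scores change at a rate at most $CT^{-5}$. The gaps therefore exceed $9\log T$ on all of $[0,T]$.

As in Lemma~\ref{lem:persist}, each matrix $\bZ^\top J\bZ$ then changes by at most $CT^{1+2-9}$, and \eqref{eq:frame} holds with $\norm A\le4$. By \eqref{eq:sat} and \eqref{eq:complete}, the sum of $|\dot\omega_t|^2$ over the selected characteristics is at least $c|\Pi r(t)|^2$. Their number does not depend on $T$, so \eqref{eq:selected} gives $\int_0^T|\Pi r(t)|^2\dd t\le C\sqrt T$. The risk is non-increasing, and Lemma~\ref{lem:dom} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Stationarity and optimality.}
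Suboptimal stationary points do exist: the origin is one whenever zero logits are suboptimal. Theorem~\ref{thm:main} does not describe the whole landscape. It shows that SGD enters a region where gradient domination holds and stays there long enough. An inequality of the type assumed in \cite{HuanYuan} is thus proved along the trajectory.

\paragraph{The role of discreteness.}
Along the flow \eqref{eq:pde}, the gap of a head changes at a rate at most $C|\omega|^4e^{-\gap(M)}$. A head slows down as it saturates, and under Gaussian initialization the gap has exponential tails at every fixed time. A finite step evaluates the gradient before saturation and carries the head far past that point. Theorem~\ref{thm:step} uses this overshoot. It also uses the factorized parameters, which allow a head to have large weights and moderate scores at the same time.

\paragraph{Constants.}
The threshold $N_0$ depends on the geometry of the tokens, on the variances and on $\eta$, and it may be very large. With steps $\eta/(k+1)$ the elapsed time grows only like $\log k$, so the first two statements of Theorem~\ref{thm:main} give no useful iteration count. The saturated heads certify that training cannot stall. We do not claim that they do most of the learning.

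\paragraph{Open cases.}
We have not proved convergence for a constant step size, for the PDE started exactly at a Gaussian of small variance, or for data distributions with infinite support. The method also needs hard attention to express everything that soft attention can. This fails, for example, when words are repeated without positional information, because hard attention does not see multiplicities.

\end{document}
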